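\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ty}{\mathtt{t}}
\newcommand{\co}{\mathtt{c}}
\newcommand{\id}{\mathtt{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\varphi}}
\newcommand{\up}{\overline{\varphi}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}
\newcommand{\Y}{\mathcal{Y}}

\title[Investment Games with General Jump Signals]{How fine may the signals be?\\ Conditions for existence, uniqueness and convergence of equilibria in investment games with jump signals}
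\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bank and Sedrakjan have shown that investors with power utility, relative performance concerns and private jump signals reach an equilibrium if there are finitely many signals and, in the mean field game, also finitely many types or common shock marks. Keeping compact position limits and moment bounds on jumps, we replace these finiteness assumptions by either of two conditions. The first is compactness of a conditional expectation operator. It covers finite signals as well as signals with absolutely continuous noise, at any level of competition. The second asks that risk aversions exceed one and that stocks never jump in opposite directions. It allows for arbitrary signals. Under the first condition, signal-driven Nash equilibria of large i.i.d.\ populations converge along subsequences to mean field equilibria. For a single stock and identical preferences with risk aversion above one, either game has exactly one signal-driven equilibrium. If, in addition, signaled jumps satisfy a non-degeneracy condition, the finite game has no other Nash equilibrium, and convergence holds at the optimal rate $n^{-1/2}$. When both existence conditions fail, there may be no Nash equilibrium at all.
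\end{abstract}

\maketitle

\begin{description}
\item[Mathematical Subject Classification (2020)] 91G10, 91A06, 91A16, 91A27
\item[Keywords] Jump signals, relative performance concern, uniqueness of equilibria, mean field limit
\end{description}

\tableofcontents

\section{Introduction}

An investor who is warned of a price shock, and who is judged against her peers, has to ask what they have been told. Bank and Sedrakjan \cite{BS25} turn this question into a game by combining the jump signals of \cite{BK22} with the relative performance criterion of \cite{LZ19}. Their main results \cite[Theorems 2.10, 3.11, 3.13]{BS25} provide equilibria in \emph{signal-driven} strategies, whose positions depend on the current signal alone. The proofs use a fixed point in finite dimensions. Signals must therefore take finitely many values, and the mean field game must have finitely many types or finitely many common marks. Even a Gaussian observation of the impending shock is excluded. Three further questions are left open there: whether the equilibria are unique, whether other equilibria exist which are not signal-driven, and whether Nash equilibria converge to mean field equilibria.

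The present paper extends the existence theorems and gives answers to these questions. As in \cite{BS25}, positions are confined to compact intervals and jumps have all moments; see Assumption~\ref{ass}.

Our first result is existence in both games, with no finiteness requirement on signals, types or marks (Theorems~\ref{thm:nash} and~\ref{thm:mfe}). It holds under either of two conditions. One concerns information only: each signal is \emph{compactly coupled} to the peers' signals or, in the mean field game, to the common mark. This is automatic for finite signals, so all three theorems of \cite{BS25} are special cases. It also holds for signals with absolutely continuous noise and for some with singular noise. The other condition permits any signals. It requires that competitive investors have risk aversion above one and that stocks never jump in opposite directions.

Our second result is the mean field limit for i.i.d.\ types (Theorem~\ref{thm:limit}). Under compact coupling, almost surely, every sequence of signal-driven Nash equilibria has convergent subsequences, and the limits are signal-driven mean field equilibria. The average wealth converges as well. Uniqueness, the obstacle named in \cite[Remark 3.14]{BS25}, is not needed.

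Our third result concerns a single stock and identical preferences with risk aversion above one, which is the setting of the numerical experiments in \cite{BS25}. For arbitrary heterogeneous signals and every concern parameter $\theta\in[0,1]$, each game has exactly one signal-driven equilibrium (Theorems~\ref{thm:unique} and~\ref{thm:mfe}). Suppose also that signals rarely announce very small jumps, which is automatic for finitely many signals and types. Then the Nash equilibrium is unique among \emph{all} admissible strategies, and it converges at the optimal rate $n^{-1/2}$ (Theorem~\ref{thm:rate}). The main new step is to test the first-order conditions with a power of the difference of two strategies, the exponent being the effective risk aversion. This reduces uniqueness to Chebyshev's association inequality, mark by mark.

Finally, finiteness of the signals cannot simply be deleted. For three or more investors, any risk aversion above one and any $\theta>0$, there is a market with bounded jumps that has no Nash equilibrium, signal-driven or otherwise (Theorem~\ref{thm:none}).

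\bigskip
\textbf{Related literature.} In Brownian markets, \cite{LZ19} finds the unique constant equilibrium, and \cite{FZ23} studies uniqueness in larger classes through backward equations. With Poisson jumps but no signals, \cite{LHYZ24} gives parameter inequalities under which constant Nash equilibria are unique, and leaves non-constant ones open. The papers \cite{BWY21,JLWZ26} construct approximate Nash equilibria from mean field equilibria with jump risk; we study limits of exact ones. Exponential utility with common jump noise is treated in \cite{BH24}. General limit theorems such as \cite{Lac16} concern diffusions and lead to weak mean field equilibria.

Several of our tools come from the theory of Bayesian games. Compact coupling relaxes the absolute continuity of information introduced by Milgrom and Weber \cite{MW85}. Schauder's theorem is applied on strategy spaces in, for example, \cite{GXZ17}, under continuity in the signal. The monotone iteration is that of Topkis \cite{Top79} and Vives \cite{Viv90}; see \cite{DFFN21} for mean field games. Non-existence of measurable Bayesian equilibria was discovered by Simon \cite{Sim03}. The ergodic argument which ends our counterexample follows Levy \cite{Lev13} and Hellman \cite{Hel14}. Our contribution there is to realize it with prescribed power utilities and to exclude dynamic equilibria too. For dynamic strategies we use the opportunity process, cf.\ \cite{Nut10}.

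\bigskip
Section~\ref{sec:n} deals with finitely many investors. Section~\ref{sec:mf} treats the mean field game and the passage to the limit. Section~\ref{sec:cases} contains an application to Gaussian signals and the counterexample.

\section{The Multi-Agent Game}\label{sec:n}

Subsection~\ref{sec:model} recalls the model and Subsection~\ref{sec:br} analyzes best responses. Existence is proved in Subsection~\ref{sec:ex} and uniqueness in Subsection~\ref{sec:un}.

\subsection{Market, Signals and Investor Types}\label{sec:model}

Fix $T>0$ and $n\ge1$. Let $W=(W^0,\dots,W^{n+1})$ be a standard Brownian motion. Let $N$ be an independent Poisson random measure with intensity $dt\otimes\nu(de)$ on a Polish mark space $E$, where $\lambda:=\nu(E)\in(0,\infty)$. We write $\tilde N$ for the compensated measure and $(\mathcal F_t)$ for the augmented filtration of $(W,N)$.

\medskip
\textbf{Types.} Each investor $i=1,\dots,n+1$ has an initial wealth $x_0^i>0$, rates $r^i,\kappa^i\in\R$ and volatilities $\sigma^i,\sigma^{0i}\ge0$. She has Borel jump and signal maps $\eta^i,\zeta^i:E\to\R$, where $\zeta^i=0$ means that no signal arrives. Her preferences are given by a risk aversion $\alpha^i\in(0,\infty)\setminus\{1\}$ and a concern parameter $\theta^i\in[0,1]$. Her position limits $\bar\Phi^i(z)=[\lo^i(z),\up^i(z)]$ are Borel in the signal $z$. Only measurability of signals matters, so signals in any standard Borel space are covered by coding them as real numbers.

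We drop the index $i$ when discussing one investor, and put
\[
\gamma:=\theta(\alpha-1),\qquad \Sigma:=\sigma^2+(\sigma^0)^2 .
\]

\textbf{Strategies and equilibria.} An \emph{admissible strategy} is a field $\hat\phi_t(\omega,z)\in\bar\Phi(z)$ which is measurable for the product of the predictable $\sigma$-field and $\mathcal B(\R)$. It generates the wealth $X_0=x_0$,
\[
\frac{dX_t}{X_{t-}}=\big(r+\hat\phi_t(0)(\kappa-r)\big)dt+\hat\phi_t(0)(\sigma\,dW^i_t+\sigma^0dW^0_t)+\int_E\hat\phi_t(\zeta(e))\eta(e)\,N(dt,de).
\]
Investor $i$ maximizes
\[
\frac{\E[Y_T]}{1-\alpha},\qquad Y:=(X\bar X^{-\theta})^{1-\alpha}=X^{1-\alpha}\bar X^{\gamma},
\]
where her benchmark $\bar X$ is $\bar X^{-i}:=(\prod_{j\ne i}X^j)^{1/n}$. A \emph{Nash equilibrium} is a vector of admissible strategies each of which is optimal, among all admissible strategies, given the others.

A \emph{policy} is a Borel function $\phi$ with $\lo\le\phi\le\up$. Its gross return at a mark is $R_\phi:=1+(\phi\circ\zeta)\eta$. A \emph{profile} assigns a policy to every investor. An equilibrium is \emph{signal-driven} if it is a profile.

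\medskip
\textbf{Conditioning on signals.} Let $\mu$ be the sum of $\delta_0$ and the restriction of $\nu\circ\zeta^{-1}$ to $\R\setminus\{0\}$. Policies are identified if they agree $\mu$-a.e. For $z\ne0$, let $K(z,de)$ be the conditional law of the mark given $\zeta=z$. Let $K(0,\cdot):=\nu(\cdot\cap\{\zeta=0\})$, and write $Kf(z):=\int f(e)K(z,de)$. Then $\int Kf\,d\mu=\int f\,d\nu$ and, for $p\geq 1$,
\begin{equation}\label{eq:K}
\|Kf\|_{L^p(\mu)}\le(1+\lambda)\|f\|_{L^p(\nu)},\qquad \|\phi\circ\zeta\|_{L^p(\nu)}\le(1+\lambda)\|\phi\|_{L^p(\mu)} .
\end{equation}
The risk carried by a position at the signal $z$ is measured by
\[
v(z):=\Sigma\one_{\{z=0\}}+K(\eta^2)(z).
\]
A function \emph{has all moments} if it lies in $L^p$ for every $p<\infty$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
There are a constant $L\ge1$ and, for each investor, a function $\Lambda:E\to[1,\infty)$ with all moments under $\nu$ such that
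\begin{enumerate}
\item[(A1)] $|r|,|\kappa|,\sigma,\sigma^0,\alpha,|\lo|,|\up|\le L$;
\item[(A2)] for $\nu$-a.e.\ $e$ we have $|\eta(e)|\le\Lambda(e)$ and $1/\Lambda(e)\le1+\varphi\eta(e)\le\Lambda(e)$ for all $\varphi\in\bar\Phi(\zeta(e))$;
\item[(A3)] $v>0$ $\mu$-a.e.
\end{enumerate}
\end{assumption}

\begin{remark}
The model of \cite[Assumption 2.3]{BS25} satisfies Assumption~\ref{ass}. There, returns are bounded away from zero \cite[Lemma 2.4]{BS25} and $\eta$ has all moments, so a multiple of $1+|\eta|$ serves as $\Lambda$. Condition (A3) follows from $\Sigma>0$ and the no-arbitrage condition.
\end{remark}

\subsection{The Best Response Map}\label{sec:br}

An \emph{environment} is a pair $y=(b,m)$ consisting of a number $|b|\le L^2$ and a function $m$ on $E$ such that $e^{|m|}$ has all moments. We put $\|y\|^2:=b^2+\|m\|_{L^2(\nu)}^2$. A profile $\pi$ confronts investor $i$ with
\[
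y^i_\pi=(b^i_\pi,m^i_\pi):=\Big(\frac1n\sum_{j\ne i}\sigma^{0j}\pi^j(0),\ \frac1n\sum_{j\ne i}\log R^j_{\pi^j}\Big).
\]
Given a function $\Theta\ge1$ with all moments, let $\Y$ be the set of environments with $|m|\le\log\Theta$. The two lemmas of this subsection hold for any such $\Theta$. For the multi-agent game we take $\Theta:=(\prod_{j=1}^{n+1}\Lambda^j)^{1/n}$, so that $y^i_\pi\in\Y$.

For a policy $\phi$ and a position $\varphi\in\bar\Phi(z)$, define
\begin{align*}
H(\phi;y)&:=(\kappa-r+\gamma\sigma^0b)\phi(0)-\frac\alpha2\Sigma\phi(0)^2+\int_E\frac{R_\phi^{1-\alpha}}{1-\alpha}e^{\gamma m}d\nu,\\
G(z,\varphi;y)&:=\one_{\{z=0\}}(\kappa-r+\gamma\sigma^0b-\alpha\Sigma\varphi)+K\big(\eta(1+\varphi\eta)^{-\alpha}e^{\gamma m}\big)(z).
\end{align*}
Thus $H$ is the $\mu$-integral of a function of $(z,\phi(z))$ whose derivative in the position is $G$. By (A3), $G$ is strictly decreasing in $\varphi$ for $\mu$-a.e.\ $z$. The unique maximizer of $H(\cdot;y)$ is therefore the policy
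\begin{equation}\label{eq:B}
B(y)(z):=\lo(z)+\int_{\lo(z)}^{\up(z)}\one_{\{G(z,\varphi;y)>0\}}\,d\varphi .
\end{equation}

Whatever admissible strategies the peers use, the benchmark has the form
\begin{equation}\label{eq:bench}
d\log\bar X_t=\delta_t\,dt+b_t\,dW^0_t+\sum_{j\notin\{0,i\}}s^j_t\,dW^j_t+\int_Em_t(e)\,N(dt,de),
\end{equation}
with predictable coefficients, bounded $\delta$ and $s$, and $y_t=(b_t,m_t)\in\Y$. It\^o's formula gives
\begin{equation}\label{eq:Y}
\frac{dY_t}{Y_{t-}}=h_t\,dt+\beta_t\cdot dW_t+\int_E(J_t-1)\,\tilde N(dt,de),
\end{equation}
where
\begin{gather*}
h_t=(1-\alpha)\big(r+H(\hat\phi_t;y_t)\big)+\gamma\delta_t+\tfrac12\gamma^2(b_t^2+|s_t|^2)-\lambda,\qquad J_t=R_{\hat\phi_t}^{1-\alpha}e^{\gamma m_t},\\
\beta^0_t=(1-\alpha)\sigma^0\hat\phi_t(0)+\gamma b_t,\qquad \beta^i_t=(1-\alpha)\sigma\hat\phi_t(0),\qquad \beta^j_t=\gamma s^j_t\quad(j\notin\{0,i\}).
\end{gather*}
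The processes $h$ and $\beta$ are bounded, and $J\le(\Lambda\Theta)^L$. Hence
\begin{equation}\label{eq:mult}
Y_t=Y_0\,\mathcal E_t\exp\Big(\int_0^th_s\,ds\Big)
\end{equation}
for a positive martingale $\mathcal E$ with $\mathcal E_0=1$. Each moment of $\mathcal E_T$ is bounded uniformly over admissible strategies. This extends the verification theorem \cite[Theorem 2.9]{BS25} to general signals.

\begin{lemma}\label{lem:ver}
Suppose the coefficients in \eqref{eq:bench} are deterministic and constant in time, with environment $y$. Then a policy is optimal among all admissible strategies if and only if it equals $B(y)$.
\end{lemma}

\begin{proof}
By \eqref{eq:mult}, the expected utility of $\hat\phi$ is a positive constant times $\E[\mathcal E_Tf(\int_0^TH(\hat\phi_t;y)dt)]$, where $f(x)=e^{(1-\alpha)x}/(1-\alpha)$ is strictly increasing. This expectation is at most $f(TH(B(y);y))$. For a policy $\phi$ it equals $f(TH(\phi;y))$.
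\end{proof}

To quantify the concavity of $H$, put
\[
\ql:=\Sigma\one_{\{z=0\}}+K\big(\eta^2(\Lambda\Theta)^{-2L}\big),\qquad \qu:=\Sigma\one_{\{z=0\}}+K\big(\eta^2(\Lambda\Theta)^{2L}\big).
\]
Then $\ql>0$ a.e., and $\qu$ has all moments by \eqref{eq:K}. Differentiation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:q}
\alpha\ql\le-\partial_\varphi G(\cdot,\varphi;y)\le\alpha\qu\quad\text{for }y\in\Y,\qquad\qquad v^2\le\ql\,\qu .
\end{equation}
The increasing function $\varpi(\epsilon):=\sqrt\epsilon+\mu(\alpha\ql\le\sqrt\epsilon)$ tends to $0$ as $\epsilon\downarrow0$.

\begin{lemma}\label{lem:stab}
Let $y\in\Y$ and $\epsilon>0$. Let $y'$ be any environment with $\|y-y'\|\le\epsilon$, and let $\phi,\phi'$ be policies. Then
\begin{gather}
\alpha\ql(z)\,|B(y)(z)-B(y')(z)|\le\sup_{\varphi\in\bar\Phi(z)}|G(z,\varphi;y)-G(z,\varphi;y')|\quad\mu\text{-a.e.},\label{eq:pt}\\
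\|B(y)-B(y')\|_{L^1(\mu)}\le C\varpi(\epsilon),\label{eq:mod}\\
|\phi(0)-\phi'(0)|+\|\log R_\phi-\log R_{\phi'}\|_{L^2(\nu)}\le C\|\phi-\phi'\|_{L^1(\mu)}^{1/4}.\label{eq:log}
\end{gather}
Here $C$ depends only on $L$, $\lambda$ and bounds for the moments of $\Lambda$, $\Theta$ and $e^{|m'|}$.
\end{lemma}

\begin{proof}
Put $\varphi=B(y)(z)$ and $\varphi'=B(y')(z)$. If $\varphi>\varphi'$, then $G(z,\varphi;y)\ge0\ge G(z,\varphi';y')$. So \eqref{eq:q} yields
\[
\alpha\ql(z)(\varphi-\varphi')\le G(z,\varphi';y)-G(z,\varphi;y)\le G(z,\varphi';y)-G(z,\varphi';y').
\]
The case $\varphi<\varphi'$ is analogous, which proves \eqref{eq:pt}. The right side of \eqref{eq:pt} is at most
\begin{equation}\label{eq:Gdiff}
L^2|b-b'|\one_{\{z=0\}}+L\,K\big(\Lambda^{2L}(e^{L|m|}+e^{L|m'|})|m-m'|\big)(z),
\end{equation}
and by Cauchy--Schwarz its $\mu$-integral is at most $C\epsilon$. Use \eqref{eq:pt} on $\{\alpha\ql>\sqrt\epsilon\}$ and the bound $2L$ elsewhere to obtain \eqref{eq:mod}.

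Finally, $|\log R_\phi-\log R_{\phi'}|\le\Lambda^2|\phi-\phi'|\circ\zeta$. H\"older's inequality, \eqref{eq:K} and $|\phi-\phi'|\le2L$ now give \eqref{eq:log}.
\end{proof}

\subsection{Existence of a Nash Equilibrium}\label{sec:ex}

By Lemma~\ref{lem:ver}, the signal-driven equilibria are the fixed points of
\[
\Gamma(\pi):=\big(B^i(y^i_\pi)\big)_{i=1,\dots,n+1}.
\]
Profiles form a closed convex subset of $\prod_iL^1(\mu^i)$, and $\Gamma$ is continuous by Lemma~\ref{lem:stab}. With a continuum of signals this set is in general not compact. We obtain compactness of the range of $\Gamma$ from the following property.

\begin{definition}
A random element $\xi$ is \emph{compactly coupled} to a random element $\chi$ if the set $\{\E[g(\chi)\mid\xi]: g\text{ measurable},\ |g|\le1\}$ is relatively compact in $L^1$. Functions on $E$ are viewed as random elements under $\nu/\lambda$.
\end{definition}

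\begin{proposition}\label{prop:cc}
In each of the following cases, $\xi$ is compactly coupled to $\chi$.
\begin{enumerate}
\item[(i)] The law of $(\xi,\chi)$ has a density with respect to a product of two $\sigma$-finite measures. This holds in particular if $\xi$ or $\chi$ takes countably many values.
\item[(ii)] $\xi=\chi+\chi'$, where $\chi$ has a Lebesgue density on $\R^d$, and $\chi'$ is independent of $\chi$ with a characteristic function that vanishes at infinity.
\end{enumerate}
\end{proposition}

Case (ii) includes noise that is uniform on a circle in $\R^2$, for which (i) fails.

\begin{proof}
(i) Let $p$ be the density with respect to $\mu_1\otimes\mu_2$. We need the operator $g\mapsto\int p(\cdot,x)g(x)\mu_2(dx)$ from $L^\infty(\mu_2)$ to $L^1(\mu_1)$ to be compact. Approximating $p$ in $L^1$ by finite sums of products approximates this operator in norm by operators of finite rank. In the countable case, use the counting measure and the law of the other variable.

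(ii) Let $p$ be the density of $\chi$ and $\rho$ the law of $\chi'$. We need $\{(gp)*\rho:|g|\le1\}$ to be relatively compact in $L^1(\R^d)$. By approximation, we may take $p$ bounded. Any sequence $|g_k|\le1$ has a subsequence with a weak$^*$ limit $g$. Along it, the Fourier transforms of $f_k=(g_k-g)p$ tend to zero pointwise and are bounded in $L^\infty$ and in $L^2$. Since $\hat\rho$ vanishes at infinity, Plancherel's theorem gives $f_k*\rho\to0$ in $L^2$. The bound $|f_k*\rho|\le2p*\rho$ then gives convergence in $L^1$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $\zeta$ be compactly coupled to $\chi$. Let $V:E\to\R^d$ be measurable and $F:\R^d\times\R^{d'}\to\R$ continuous. Suppose that $y_k=(b_k,m_k)\in\Y$ and $m_k=F(V,g_k(\chi))$, where the $g_k$ are measurable and $\sup_k|g_k(\chi)|<\infty$ a.e. Then $(B(y_k))_k$ has a subsequence that converges in $L^1(\mu)$.
\end{lemma}

\begin{proof}
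We first claim that $\{K(fg(\chi)):|g|\le1\}$ is totally bounded in $L^1(\mu)$ for every $f\in L^1(\nu)$. For $f=f_1(\zeta)f_2(\chi)$ with bounded factors, this follows from the definition. A general $f$ can be replaced by its conditional expectation given $(\zeta,\chi)$. The latter is an $L^1$-limit of finite sums of such products, and the resulting error is uniform in $g$. This proves the claim.

Now fix a policy $\phi$ and put $f=\eta R_\phi^{-\alpha}$. The functions $fe^{\gamma m_k}$ are dominated by $(\Lambda\Theta)^{2L}$. For large $M$, they are thus uniformly small in $L^1(\nu)$ outside $\{|V|\le M,\ \sup_k|g_k(\chi)|\le M\}$. On the product of the two balls of radius $M$, the function $e^{\gamma F}$ is uniformly close to a polynomial. Hence, uniformly in $k$ and to any accuracy in $L^1(\nu)$, we can approximate $fe^{\gamma m_k}$ by a finite sum $\sum_lf_l\,g_{k,l}(\chi)$. Here the $f_l\in L^1(\nu)$ do not depend on $k$, and the $g_{k,l}$ are uniformly bounded. By the claim and the boundedness of $(b_k)$, the sequence $G(\cdot,\phi(\cdot);y_k)$ is relatively compact in $L^1(\mu)$.

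Choose a diagonal subsequence along which it converges a.e.\ for each policy $\phi=\lo+s(\up-\lo)$ with rational $s\in[0,1]$. By the Lipschitz bound in \eqref{eq:q}, $G(z,\cdot;y_k)$ is then uniformly Cauchy on $\bar\Phi(z)$ for a.e.\ $z$. By \eqref{eq:pt}, $B(y_k)$ converges a.e., and hence in $L^1(\mu)$.
\end{proof}

We say that \emph{jumps co-move} if there is a measurable $\varsigma:E\to\{-1,1\}$ such that $\varsigma\eta\ge0$ $\nu$-a.e.\ for every investor. This is the case if all of them trade the same stock.

\begin{theorem}\label{thm:nash}
Under Assumption~\ref{ass}, a signal-driven Nash equilibrium exists if one of the following conditions holds.
\begin{enumerate}
\item[(C)] Each $\zeta^i$ is compactly coupled to $(\zeta^j)_{j\ne i}$.
\item[(M)] Jumps co-move, and $\theta^i(\alpha^i-1)\ge0$ for all $i$.
\end{enumerate}
Under \textup{(M)}, there are a least and a greatest signal-driven equilibrium.
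\end{theorem}

\begin{proof}
Assume (C). By (A2),
\[
m^i_\pi=\frac1n\sum_{j\ne i}\log\max\big\{1+\pi^j(\zeta^j)\eta^j,\ e^{-\log\Lambda^j}\big\}\quad\nu\text{-a.e.}
\]
So Lemma~\ref{lem:comp} applies to any sequence of profiles, with $\chi=(\zeta^j)_{j\ne i}$ and $V=(\eta^j,\log\Lambda^j)_{j\ne i}$. The continuous map $\Gamma$ thus has relatively compact range, and Schauder's theorem provides a fixed point.

Assume (M). Order environments by
\[
(b,m)\preceq(b',m')\quad:\Longleftrightarrow\quad b\le b'\text{ and }\varsigma m\le\varsigma m'\ \ \nu\text{-a.e.}
\]
If $\pi\le\pi'$, then $y^i_\pi\preceq y^i_{\pi'}$. Since $\gamma\ge0$ and $\varsigma\eta\ge0$, the function $G$ is increasing in $y$. By \eqref{eq:B}, $\Gamma$ is increasing. The iterates $\Gamma^k(\up)$ therefore decrease and dominate every fixed point. They converge in $L^1$, and the limit is a fixed point by continuity. Starting from $\lo$ gives the least one.
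\end{proof}

\subsection{Uniqueness with a Common Stock}\label{sec:un}

We now consider the following two conditions.
\begin{enumerate}
\item[(U)] All investors have the same $\eta$, $\sigma^0$, $\theta\in[0,1]$ and $\alpha>1$.
\item[(V)] For each investor, $1/v$ has all moments under $\mu$.
\end{enumerate}
Condition (U) implies (M). It leaves signals, position limits, $r$, $\kappa$ and $\sigma$ free to differ. Condition (V) follows from (A3) if there are finitely many signals.

For a profile $\pi$, write $G^i_\pi(z):=G^i(z,\pi^i(z);y^i_\pi)$. Given measurable functions $\varepsilon=(\varepsilon^i)$, we call $\pi$ an \emph{equilibrium up to the error $\varepsilon$} if, for all $i$ and $\mu^i$-a.e.,
\begin{equation}\label{eq:err}
\pi^i=\up^i\ \text{ on }\{G^i_\pi+\varepsilon^i>0\},\qquad \pi^i=\lo^i\ \text{ on }\{G^i_\pi+\varepsilon^i<0\}.
\end{equation}
Signal-driven equilibria correspond to $\varepsilon=0$.

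Let $\langle\cdot\rangle$ denote the arithmetic mean over the $n+1$ investors, and put $\|f\|_p:=\langle\int|f|^pd\mu\rangle^{1/p}$ for $f=(f^i)$. Under (U), set $a:=\alpha+\gamma/n$ and $g:=\gamma+\gamma/n$. Then $\alpha\le a\le2L-1$ and $0\le g\le a-1$. Including an investor's own position in the average gives
\begin{equation}\label{eq:agg}
G_\pi=\one_{\{z=0\}}\Big(\kappa-r-\alpha\sigma^2\pi(0)+(\sigma^0)^2\big(g\langle\pi(0)\rangle-a\pi(0)\big)\Big)+K\big(\eta R_\pi^{-a}e^{g\langle\log R_\pi\rangle}\big).
\end{equation}

\begin{lemma}\label{lem:key}
Assume \textup{(U)}. Let $\pi$ be a signal-driven equilibrium and $\pi'$ an equilibrium up to the error $\varepsilon$. Then
\begin{equation}\label{eq:key}
\Big\langle\int\ql\,|\pi'-\pi|^{a+1}d\mu\Big\rangle\le\Big\langle\int\ql^{-a}|\varepsilon|^{a+1}d\mu\Big\rangle .
\end{equation}
If \textup{(V)} holds too, then $\|\pi'-\pi\|_2\le C\|\varepsilon\|_{4L}$. The constant depends only on $L$, $\lambda$, $\alpha$ and bounds for the norms $\|1/\ql\|_p$, $p<\infty$.
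\end{lemma}

\begin{proof}
We first show that any two profiles $\pi_-\le\pi_+$ with difference $\Delta=\pi_+-\pi_-$ satisfy
\begin{equation}\label{eq:mono}
\Big\langle\int\Delta^a(G_{\pi_+}-G_{\pi_-})\,d\mu\Big\rangle\le-\Big\langle\int\ql\,\Delta^{a+1}d\mu\Big\rangle .
\end{equation}
We use Chebyshev's association inequality: $\langle f_1(D)\rangle\langle f_2(D)\rangle\le\langle f_1(D)f_2(D)\rangle$ for increasing $f_1,f_2$.

By \eqref{eq:agg}, the Brownian terms contribute
\[
-\alpha\langle\sigma^2\Delta(0)^{a+1}\rangle+(\sigma^0)^2\big(g\langle\Delta(0)^a\rangle\langle\Delta(0)\rangle-a\langle\Delta(0)^{a+1}\rangle\big)\le-\langle\Sigma\Delta(0)^{a+1}\rangle
\]
to the left side of \eqref{eq:mono}. For the jump terms, fix a mark with $\eta\ne0$. For each investor, let $R_*\le R^*$ be the two returns $R_{\pi_\pm}$ in increasing order. Which of the two is larger depends only on the sign of $\eta$, and this sign is the same for everyone. For either sign, the jump terms contribute $\int I\,d\nu$ with
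\[
I=|\eta|\,\Big\langle\Delta(\zeta)^a\big((R^*)^{-a}e^{g\langle\log R^*\rangle}-R_*^{-a}e^{g\langle\log R_*\rangle}\big)\Big\rangle .
\]
Put $D:=\log(R^*/R_*)\ge0$. Since $|\eta|\Delta(\zeta)=R^*-R_*=R^*(1-e^{-D})$, our choice of the exponent $a$ gives
\[
I=|\eta|^{1-a}e^{g\langle\log R_*\rangle}\big\langle(1-e^{-D})^a(e^{g\langle D\rangle}-e^{aD})\big\rangle .
\]
The inequalities of Jensen and Chebyshev show that
\[
\langle(1-e^{-D})^a\rangle\,e^{g\langle D\rangle}\le\langle(1-e^{-D})^a\rangle\langle e^{gD}\rangle\le\langle(1-e^{-D})^ae^{gD}\rangle .
\]
Moreover, $e^{aD}-e^{gD}\ge(a-g)D\ge1-e^{-D}$. Therefore
\[
I\le-\eta^2e^{g\langle\log R_*\rangle}\big\langle\Delta(\zeta)^{a+1}(R^*)^{-a-1}\big\rangle\le-\big\langle\eta^2(\Lambda\Theta)^{-2L}\Delta(\zeta)^{a+1}\big\rangle .
\]
Integration over the marks proves \eqref{eq:mono}.

Recall that $G$ is increasing in the environment. On $\{\pi'>\pi\}$, condition \eqref{eq:err} thus gives $G_{\pi\vee\pi'}\ge G_{\pi'}\ge-\varepsilon$ and $G_\pi\le0$. On $\{\pi'<\pi\}$, it gives $G_{\pi\wedge\pi'}\le G_{\pi'}\le-\varepsilon$ and $G_\pi\ge0$. Apply \eqref{eq:mono} to the pairs $(\pi,\pi\vee\pi')$ and $(\pi\wedge\pi',\pi)$ and add the results:
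\[
\Big\langle\int\ql\,|\pi'-\pi|^{a+1}d\mu\Big\rangle\le\Big\langle\int|\pi'-\pi|^a|\varepsilon|\,d\mu\Big\rangle .
\]
H\"older's inequality yields \eqref{eq:key}.

Under (V), $1/\ql\le\qu/v^2$ has all moments. Define $p$ by $\frac1p=\frac12-\frac1{a+1}$, and note that $\frac1p\ge\frac12-\frac1{\alpha+1}>0$. Applying H\"older's inequality on both sides of \eqref{eq:key}, we find
\begin{equation}\label{eq:holder}
\|\pi'-\pi\|_2\le\|\ql^{-1/(a+1)}\|_p\,\|\ql^{-a/(a+1)}\|_{2a+2}\,\|\varepsilon\|_{2a+2}.
\end{equation}
Since $2a+2\le4L$, the last claim follows.
\end{proof}

The next lemma shows that an arbitrary Nash equilibrium satisfies \eqref{eq:err} at almost every instant, with the hedging demand as error. It uses neither (U) nor (V).

\begin{lemma}\label{lem:foc}
Let $\hat\pi$ be a Nash equilibrium. For each investor $i$, the process $P_t:=\E[Y_T|\mathcal F_t]/Y_t$ satisfies $|\log P_t|\le C(T-t)$ and
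\begin{equation}\label{eq:P}
\frac{dP_t}{P_{t-}}=-\Big(h_t+\beta_t\cdot Z_t+\int_E(J_t-1)U_t\,d\nu\Big)dt+Z_t\cdot dW_t+\int_EU_t\,\tilde N(dt,de)
\end{equation}
with predictable $Z$ and $U$, where $|\log(1+U_t)|\le2C(T-t)$. For $\PP\otimes dt$-a.e.\ $(\omega,t)$, the profile $\hat\pi_t(\omega,\cdot)$ is an equilibrium up to the error whose $i$th component is
\begin{equation}\label{eq:eps}
\varepsilon_t=\one_{\{z=0\}}(\sigma Z^i_t+\sigma^0Z^0_t)+K\big(\eta R_{\hat\pi_t}^{-\alpha}e^{\gamma m_t}U_t\big).
\end{equation}
Here $Z^i$ and $Z^0$ are the coordinates of her process $Z$ belonging to $W^i$ and $W^0$.
\end{lemma}

\begin{proof}
The bound on $P$ follows from \eqref{eq:mult}. The positive square-integrable martingale $M=YP$ has a representation with respect to $(W,\tilde N)$. We write it as
\[
\frac{dM_t}{M_{t-}}=(\beta_t+Z_t)\cdot dW_t+\int_E\big(J_t(1+U_t)-1\big)\tilde N(dt,de),
\]
which defines $Z$ and $U$. It\^o's formula for $M/Y$ gives \eqref{eq:P}. At the atoms of $N$ we have $1+U_t(e)=P_t/P_{t-}$. By compensation, any deterministic bound on these ratios holds for $1+U$ almost everywhere with respect to $\PP\otimes dt\otimes\nu$.

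Let $\psi$ be a field such that $\hat\pi^i+\psi$ is admissible, and let investor $i$ use $\hat\pi^i+s\psi$ with $s\in[0,1]$. Then $\log X_T$ is smooth in $s$. Its derivative and $Y_T$ are bounded in every $L^p(\PP)$, uniformly in $s$. At $s=0$ the derivative is
\[
\Xi=\int_0^T\psi_t(0)\big((\kappa-r-\Sigma\hat\pi^i_t(0))dt+\sigma\,dW^i_t+\sigma^0dW^0_t\big)+\int_{[0,T]\times E}\frac{\psi_t(\zeta)\eta}{R_{\hat\pi_t}}\,dN .
\]
We may differentiate under the expectation, and optimality gives $\E[Y_T\Xi]\le0$.

Let $d\mathbb Q/d\PP=M_T/M_0$. By Girsanov's theorem, under $\mathbb Q$ the process $W$ has drift $\beta+Z$ and $N$ has compensator $J(1+U)\,dt\,d\nu$. The drift is $\mathbb Q\otimes dt$-integrable because $M(\beta+Z)\in L^2(\PP\otimes dt)$. Inserting $\beta$ and $J$ from \eqref{eq:Y}, we obtain
\[
0\ge\E^{\mathbb Q}[\Xi]=\E^{\mathbb Q}\int_0^T\!\!\int\psi_t\,(G^i_{\hat\pi_t}+\varepsilon_t)\,d\mu\,dt .
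\]
Choose $\psi=\up-\hat\pi^i$ where the bracket is positive, $\psi=\lo-\hat\pi^i$ where it is negative, and $\psi=0$ elsewhere. The integrand is then nonnegative, so it vanishes a.e. This is \eqref{eq:err}.
\end{proof}

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{ass} and \textup{(U)}, there is exactly one signal-driven Nash equilibrium $\pi$. If \textup{(V)} holds as well, every Nash equilibrium $\hat\pi$ satisfies $\hat\pi^i=\pi^i$ $\PP\otimes dt\otimes\mu^i$-a.e.\ for all $i$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:nash} and from \eqref{eq:key} with $\varepsilon=0$.

For the second, apply Lemma~\ref{lem:foc} to $\hat\pi$. For each investor, let $h^\star$ be the constant drift in \eqref{eq:Y} when everyone follows $\pi$, and put $\tilde P_t:=P_te^{-h^\star(T-t)}$. This process is bounded and bounded away from zero. It satisfies \eqref{eq:P} with $h-h^\star$ in place of $h$, and $\tilde P_T=1$.

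Suppose that $\tilde P_{t_1}=1$ for all investors, and let $t_0<t_1$. Let $\varrho$ be the smallest constant that almost surely bounds $|\tilde P-1|$ on $[t_0,t_1]$ for all investors. Let $\mathbf Z$ collect the processes $Z$ of all investors. The constants below do not depend on $t_0$ or $t_1$.

The jumps of $\tilde P$ give $|U|\le C\varrho$ a.e.\ on $(t_0,t_1]$. Hence \eqref{eq:eps}, \eqref{eq:K} and Lemma~\ref{lem:key} imply
\[
\|\hat\pi_t-\pi\|_2\le C\|\varepsilon_t\|_{4L}\le C(|\mathbf Z_t|+\varrho).
\]
The drift $h_t$ is the sum of $\int J_t\,d\nu$ and a polynomial in the positions at $z=0$. By (A2) and Cauchy--Schwarz, it is a Lipschitz function of the profile for $\|\cdot\|_2$. So $|h_t-h^\star|\le C(|\mathbf Z_t|+\varrho)$ as well.

By It\^o's formula, the drift of $S:=\langle(\tilde P-1)^2\rangle$ on $[t_0,t_1]$ is thus at least
\[
c|\mathbf Z_t|^2-C\varrho(|\mathbf Z_t|+\varrho)\ge-C'\varrho^2
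\]
for some $c>0$. It follows that $S_t+C'\varrho^2t$ is a bounded local submartingale there, and hence a submartingale. As $S_{t_1}=0$, we get $\varrho^2\le(n+1)C'(t_1-t_0)\varrho^2$. This forces $\varrho=0$ whenever $t_1-t_0<1/((n+1)C')$.

Finitely many steps backwards from $T$ show that $\tilde P\equiv1$. Then $Z$, $U$ and $\varepsilon$ vanish, and Lemma~\ref{lem:key} gives $\hat\pi_t=\pi$ for a.e.\ $(\omega,t)$.
\end{proof}

\section{The Mean Field Game}\label{sec:mf}

Subsection~\ref{sec:rep} reduces the mean field game to a fixed point problem for environments, which Subsection~\ref{sec:mfex} solves. Subsection~\ref{sec:lim} identifies the game as the limit of the finite ones.

\subsection{The Representative Investor}\label{sec:rep}

As in \cite[Section 3]{BS25}, marks $e=(e^\co,e^\id)\in E^\co\times E^\id$ have a common and an idiosyncratic part, and $\nu=\lambda\,\nu^\co\otimes\nu^\id$ for probabilities $\nu^\co,\nu^\id$ on Polish spaces. The representative investor has one idiosyncratic Brownian motion. Her type $\ty$ is drawn independently of the noise from a probability $\TT$ on a standard Borel space.

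\begin{assumption}\label{ass:mf}
All characteristics are jointly measurable in the type and their other arguments. Assumption~\ref{ass} holds for all types with the same $L$ and $\Lambda$, and $\log x_0\in L^1(\TT)$.
\end{assumption}

After removing a null set of types, this follows from \cite[Assumption 3.1]{BS25} and the position limits used there; see \cite[Lemmas 3.4 and 3.8]{BS25}. Disintegrating $\TT\otimes\nu$ along $(\ty,\zeta^\ty)$ and removing another null set, we may take the kernels $K^\ty$ jointly measurable. Then so is $B^\ty(y)(z)$, by \eqref{eq:B}.

We now use $\Theta(e^\co):=\exp\int\log\Lambda(e^\co,e^\id)\,\nu^\id(de^\id)$, which has all moments by Jensen's inequality. Let $\Y^\co$ consist of those $(b,m)\in\Y$ for which $m$ depends on $e^\co$ only. This is a closed, bounded and convex subset of the separable Hilbert space $\R\times L^2(\lambda\nu^\co)$. For a policy $\phi$ of type $\ty$, put
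\begin{align*}
A^\ty(\phi)&:=\Big(\sigma^{0\ty}\phi(0),\ \int\log R^\ty_\phi(\cdot,e^\id)\,\nu^\id(de^\id)\Big)\in\Y^\co,\\
\delta^\ty(\phi)&:=r^\ty+\phi(0)(\kappa^\ty-r^\ty)-\tfrac12\Sigma^\ty\phi(0)^2 .
\end{align*}

A profile is now a jointly measurable family $\pi=(\pi^\ty)$ of policies. Its benchmark $\bar X^\pi$ is the exponential of the conditional mean of log-wealth, given $W^0$, the jump times and the common marks. Integrating out the type and the idiosyncratic noise, as in \cite[Lemma 3.6]{BS25}, gives
\begin{equation}\label{eq:mfbench}
\log\bar X^\pi_t=\int\big(\log x_0^\ty+t\,\delta^\ty(\pi^\ty)\big)\TT(d\ty)+bW^0_t+\int_{[0,t]\times E}m\,dN,\qquad(b,m)=\int A^\ty(\pi^\ty)\,\TT(d\ty).
\end{equation}
We call $\pi$ a \emph{signal-driven mean field equilibrium} if, for a.e.\ type, $\pi^\ty$ is optimal against $\bar X^\pi$ among all admissible strategies. Integration over types then gives the inequality of \cite[Definition 3.7]{BS25} whenever the expectations there are defined.

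Put
\[
\Psi^\ty:=A^\ty\circ B^\ty,\qquad\Psi:=\int\Psi^\ty\,\TT(d\ty):\ \Y^\co\to\Y^\co .
\]
By Lemma~\ref{lem:ver}, the signal-driven equilibria are, up to null sets, the profiles $\pi^\ty=B^\ty(y)$ with $y=\Psi(y)$. We always use this version, which is defined for every type.

\subsection{Existence and Uniqueness of a Mean Field Equilibrium}\label{sec:mfex}

The conditions of Section~\ref{sec:n} have the following counterparts.
\begin{enumerate}
\item[(C$'$)] For every type, $\zeta^\ty$ is compactly coupled to $e^\co$.
\item[(M$'$)] Jumps co-move with a sign $\varsigma=\varsigma(e^\co)$, and $\theta^\ty(\alpha^\ty-1)\ge0$ for every type.
\item[(U$'$)] All types have the same $\eta=\eta(e^\co)$, $\sigma^0$, $\theta\in[0,1]$ and $\alpha>1$.
\item[(V$'$)] $1/v^\ty(z)$ has all moments under $\TT(d\ty)\mu^\ty(dz)$.
\end{enumerate}
By Proposition~\ref{prop:cc}, (C$'$) holds for countably many signals per type, whatever the types and marks. It also holds for countably many common marks, whatever the types and signals.

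\begin{theorem}\label{thm:mfe}
Let Assumption~\ref{ass:mf} hold. Under \textup{(C$'$)} or \textup{(M$'$)}, a signal-driven mean field equilibrium exists. Under \textup{(U$'$)}, there is exactly one.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stab}, all $y,y'\in\Y^\co$ with $\|y-y'\|\le\epsilon\le 1$ satisfy
\begin{equation}\label{eq:Psi}
\|\Psi^\ty(y)-\Psi^\ty(y')\|+|\delta^\ty(B^\ty(y))-\delta^\ty(B^\ty(y'))|\le C\varpi^\ty(\epsilon)^{1/4},
\end{equation}
with $C$ independent of the type. By dominated convergence, $\Psi$ is continuous.

Assume (C$'$). Lemma~\ref{lem:comp}, with $\chi=e^\co$ and $g_k=m_k$, and \eqref{eq:log} show that each set $\Psi^\ty(\Y^\co)$ is relatively compact. Let $\Pi_k$ be orthogonal projections of finite rank that increase to the identity. Then
\begin{equation}\label{eq:tail}
\rho_k(\ty):=\sup_{y\in\Y^\co}\|(1-\Pi_k)\Psi^\ty(y)\|\ \downarrow\ 0\qquad(k\to\infty).
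\end{equation}
The $\rho_k$ are uniformly bounded. They are measurable because the supremum may be taken over a countable dense set. So $\sup_y\|(1-\Pi_k)\Psi(y)\|\le\int\rho_k\,d\TT\to0$. The bounded set $\Psi(\Y^\co)$ is therefore relatively compact, and Schauder's theorem applies.

Assume (M$'$). As in Theorem~\ref{thm:nash}, every $\Psi^\ty$ is increasing for $\preceq$. The set $\Y^\co$ has the least and greatest elements $y^\pm:=\pm(L^2,\varsigma\log\Theta)$. Hence $\Psi^k(y^-)$ and $\Psi^k(y^+)$ converge to the least and the greatest fixed point.

Finally, (U$'$) implies (M$'$). Let $\langle\cdot\rangle$ denote integration against $\TT\otimes\nu^\id$ with $e^\co$ fixed. Then \eqref{eq:agg} holds with $(a,g)=(\alpha,\gamma)$. Apart from \eqref{eq:agg} and monotonicity, the proof of \eqref{eq:key} uses only that $\langle\cdot\rangle$ is an expectation under which $\eta$ and $\sigma^0$ are constant and $\langle\log R_*\rangle\ge-\log\Theta$. So \eqref{eq:key} holds here too, and $\varepsilon=0$ gives uniqueness.
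\end{proof}

\subsection{Convergence of Nash Equilibria}\label{sec:lim}

We sample the finite games as in \cite[Section 2.5]{BS25}. Let $\ty^1,\ty^2,\dots$ be i.i.d.\ with law $\TT$. Marks $(e^\co,e^{\id,1},e^{\id,2},\dots)$ arrive with intensity $\lambda\,\nu^\co\otimes(\nu^\id)^{\otimes\mathbb N}$. Investor $j$ has type $\ty^j$, and her $\eta^j,\zeta^j,\Lambda^j$ are $\eta^{\ty^j},\zeta^{\ty^j},\Lambda$ evaluated at $(e^\co,e^{\id,j})$. For a given sample, let $\mathcal G_n$ be the game among the first $n+1$ investors.

Signals are conditionally independent given $e^\co$. So, for any bounded function $f$ of the peers' signals, $\E[f|\zeta^i]=\E[\E[f|e^\co]|\zeta^i]$. Hence (C$'$) implies (C) for $\mathcal G_n$. Likewise, (M$'$), (U$'$) and (V$'$) imply (M), (U) and (V) for almost every sample.

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{ass:mf} hold. Assume either \textup{(C$'$)}, or \textup{(M$'$)} together with uniqueness of the signal-driven mean field equilibrium. For almost every sample of types, the following holds for every choice of signal-driven Nash equilibria $\pi_n$ of $\mathcal G_n$.

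Each subsequence has a further subsequence along which, for some signal-driven mean field equilibrium $\pi$ and every $i$,
\begin{gather*}
\|\pi^i_n-\pi^{\ty^i}\|_{L^1(\mu^i)}\to0,\qquad\frac1{n+1}\sum_{j=1}^{n+1}\|\pi^j_n-\pi^{\ty^j}\|_{L^1(\mu^j)}\to0,\\
\E\Big[\sup_{t\le T}|\log\bar X^{-i}_t-\log\bar X^\pi_t|\Big]\to0 .
\end{gather*}
If the signal-driven mean field equilibrium is unique, the whole sequence converges.
\end{theorem}

\begin{proof}
\emph{Step 1: the sample.} Put $\Psi_n:=\frac1{n+1}\sum_{j\le n+1}\Psi^{\ty^j}$. Fix a sample for which the strong law of large numbers holds for the following countably many functions of the type:
\begin{itemize}
\item $\log x_0$, and $\varpi(\epsilon)^{1/4}$ for rational $\epsilon\in(0,1]$;
\item the functions $\rho_k$ defined in \eqref{eq:tail};
\item $\Psi^\ty(y)$ and $\delta^\ty(B^\ty(y))$ for $y$ in a countable dense subset of $\Y^\co$.
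\end{itemize}
Since $\varpi$ is increasing, we then have
\begin{equation}\label{eq:avmod}
\frac1{n+1}\sum_{j\le n+1}\varpi^{\ty^j}(\epsilon_n)^{1/4}\to0\quad\text{whenever }\epsilon_n\to0 .
\end{equation}
With \eqref{eq:Psi}, this yields for all sequences in $\Y^\co$, also along subsequences,
\begin{align}
\|y_n-y_n'\|\to0\ &\Longrightarrow\ \|\Psi_n(y_n)-\Psi_n(y_n')\|\to0,\label{eq:L1}\\
y_n\to y\ &\Longrightarrow\ \Psi_n(y_n)\to\Psi(y).\label{eq:L2}
\end{align}
In the same way, the sample means of $\delta^\ty(B^\ty(y))$ converge to the $\TT$-mean for every $y\in\Y^\co$.

\emph{Step 2: Nash equilibria give approximate fixed points.} Put $y_n:=\frac1{n+1}\sum_jA^{\ty^j}(\pi^j_n)\in\Y^\co$. Given $e^\co$, the investors' log-returns are independent and dominated by $\log\Lambda^j$. Their conditional means are the second components of $A^{\ty^j}(\pi_n^j)$. Adding variances, and noting that omitting one investor changes $y_n$ by $O(1/n)$, we find
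\begin{equation}\label{eq:conc}
\max_{i\le n+1}\|y^i_{\pi_n}-y_n\|\le Cn^{-1/2}.
\end{equation}
By H\"older's inequality, the moments of $\exp|m^i_{\pi_n}|$ are bounded by those of $\Lambda$. Apply \eqref{eq:mod} on the enlarged mark space, with the mean field choice of $\Theta$, to $y=y_n$ and $y'=y^i_{\pi_n}$. This gives
\begin{equation}\label{eq:near}
\|\pi^i_n-B^{\ty^i}(y_n)\|_{L^1(\mu^i)}\le C\varpi^{\ty^i}(Cn^{-1/2}),
\end{equation}
with $C$ independent of $i$ and $n$. By \eqref{eq:log} and \eqref{eq:avmod}, $\|y_n-\Psi_n(y_n)\|\to0$.

\emph{Step 3: convergence of environments.} Under (C$'$), Step 2 and \eqref{eq:tail} give
\[
\limsup_n\|(1-\Pi_k)y_n\|\le\int\rho_k\,d\TT\to0\qquad(k\to\infty).
\]
So $(y_n)$ is relatively compact. By \eqref{eq:L2}, its limit points are fixed points of $\Psi$.

Under (M$'$), let $y$ be the unique fixed point. For each $k$, the $k$-fold iterates satisfy
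\[
\Psi_n^k(y^-)\preceq\Psi_n^k(y_n)\preceq\Psi_n^k(y^+).
\]
By induction on $k$, \eqref{eq:L1} gives $\|\Psi^k_n(y_n)-y_n\|\to0$, and \eqref{eq:L2} gives $\Psi^k_n(y^\pm)\to\Psi^k(y^\pm)$. Therefore
\[
\limsup_n\|y_n-y\|\le\|\Psi^k(y^-)-y\|+\|\Psi^k(y^+)-y\|,
\]
and the right side vanishes as $k\to\infty$.

\emph{Step 4: strategies and wealth.} Let $y_n\to y=(b,m)=\Psi(y)$ along a subsequence, and put $\pi^\ty=B^\ty(y)$. The two claims on strategies follow from \eqref{eq:near}, \eqref{eq:mod} and \eqref{eq:avmod}.

It remains to compare $\log\bar X^{-i}$ with \eqref{eq:mfbench}. The initial value and the drift converge by Step 1 and the convergence of strategies. The idiosyncratic Brownian part has quadratic variation at most $L^4T/n$. By \eqref{eq:conc}, $b^i_{\pi_n}\to b$. The expected supremum of the difference of the jump parts is at most $T\|m^i_{\pi_n}-m\|_{L^1}$, which also tends to zero by \eqref{eq:conc}.
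\end{proof}

With a common stock, Lemma~\ref{lem:key} provides a rate. We write $\mathbf E$ for the expectation over the sample of types.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:mf}, \textup{(U$'$)} and \textup{(V$'$)} hold, and let $\pi$ be the signal-driven mean field equilibrium. For almost every sample, $\mathcal G_n$ has a unique Nash equilibrium $\pi_n$ among all admissible strategies. There is a constant $C$ such that, for all $n$,
\[
\mathbf E\Big[\frac1{n+1}\sum_{i=1}^{n+1}\int|\pi^i_n-\pi^{\ty^i}|^2d\mu^i\Big]\le\frac Cn .
\]
\end{theorem}

\begin{proof}
Uniqueness is Theorem~\ref{thm:unique}. As the limit of the monotone iteration, $\pi_n$ is measurable in the sample.

Let $y=(b,m)$ be the fixed point of $\Psi$. In $\mathcal G_n$, the profile $\pi'=(\pi^{\ty^i})_i$ is an equilibrium up to the error
\[
\varepsilon^i(z)=G^i(z,\pi^{\ty^i}(z);y)-G^i(z,\pi^{\ty^i}(z);y^i_{\pi'}).
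\]
Fix $e^\co$ and regard both the types and the idiosyncratic marks as random. Then $b^i_{\pi'}$ and $m^i_{\pi'}$ are averages of $n$ i.i.d.\ variables with means $b$ and $m(e^\co)$. These variables are dominated by the constant $L^2$ and by $\log\Lambda^j$, respectively. The Marcinkiewicz--Zygmund inequality gives, for $p\ge2$,
\[
\mathbf E\big[|b^i_{\pi'}-b|^p+\|m^i_{\pi'}-m\|_{L^p}^p\big]\le C_pn^{-p/2}.
\]
By \eqref{eq:Gdiff}, \eqref{eq:K} and H\"older's inequality, it follows that $\mathbf E[\|\varepsilon\|_{4L}^{4L}]^{1/(4L)}\le Cn^{-1/2}$.

Now take $\mathbf E$ in \eqref{eq:key}. Then \eqref{eq:holder} holds with the expectation over the sample included in all norms. The moments of $(\prod_{j\le n+1}\Lambda^j)^{1/n}$ are bounded uniformly in $n$, and hence so are those of $\qu$ in $\mathcal G_n$. By (V$'$) and $1/\ql\le\qu/v^2$, the two factors involving $\ql$ in \eqref{eq:holder} are bounded uniformly in $n$. This proves the estimate.
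\end{proof}

\begin{remark}[Optimality of the Rate]
Take $\eta=\zeta=0$, $r=\sigma=0$, $\sigma^0=1$, $\gamma>0$, a bounded non-constant $\kappa^\ty$, and position limits too wide to bind. Solving \eqref{eq:agg} gives
\[
\frac1{n+1}\sum_i\big(\pi^i_n(0)-\pi^{\ty^i}(0)\big)=\frac{\gamma}{\alpha(\alpha-\gamma)}\Big(\frac1{n+1}\sum_i\kappa^{\ty^i}-\int\kappa\,d\TT\Big).
\]
The mean square of the right side is a positive multiple of $1/(n+1)$. So the order in Theorem~\ref{thm:rate} cannot be improved.
\end{remark}

\section{Case Studies and Discussion}\label{sec:cases}

\subsection{A Single Stock with Gaussian Signals}

In \cite[Section 4]{BS25}, all investors trade one stock with $\sigma^0>0$ and jumps $\eta=\exp(\hat\sigma e^\co+\hat\kappa-\hat\sigma^2/2)-1$, where $\hat\sigma>0$. The underlying observation is
\[
\zeta^\ty=\one_{\{e^\id_2\le p^\ty\}}\Big(\rho^\ty e^\co+\sqrt{1-(\rho^\ty)^2}\,e^\id_1\Big),
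\]
with independent standard normal $e^\co,e^\id_1$ and uniform $e^\id_2$. To meet the finiteness assumptions, that paper uses two types and sorts the observation into six categories.

Neither restriction is needed. Let signal frequencies $p^\ty$ and qualities $\rho^\ty$ have any distribution with $|\rho^\ty|\le\rho_0<1$, and let $\bar\Phi^\ty(z)\subset[0,1]$. Suppose that risk aversions are bounded and $\log x_0$ is integrable. Then (A2) holds with $\Lambda=(1+\eta)+(1+\eta)^{-1}$.

Given a signal $z\ne0$, the variable $\xi=1+\eta$ is log-normal, and $\log\xi$ has variance $\hat\sigma^2(1-(\rho^\ty)^2)$. Hence
\[
v^\ty(z)=\E[(\xi-1)^2]\ge1-\frac{\E[\xi]^2}{\E[\xi^2]}\ge1-e^{-\hat\sigma^2(1-\rho_0^2)}.
\]
By averaging, the same bound holds for categorized signals. So (A3) and (V$'$) hold, and (C$'$) follows from Proposition~\ref{prop:cc}(i).

Equilibria therefore exist in both games, and Theorem~\ref{thm:limit} applies. If all types share $\theta$ and $\alpha>1$, then Theorems~\ref{thm:unique}, \ref{thm:mfe} and \ref{thm:rate} give uniqueness and the rate $n^{-1/2}$. For such parameters, this proves the uniqueness observed numerically in \cite[Remark 3.14]{BS25}.

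\subsection{A Market without Equilibrium}

We finally show that, in the absence of (C), neither half of (M) can be dropped.

\begin{theorem}\label{thm:none}
Let $n\ge2$ and let all investors share the preferences $(\alpha,\theta)$, where
\[
\text{\textup{(a)}}\ \ \alpha>1\text{ and }\theta>0,\qquad\text{or}\qquad\text{\textup{(b)}}\ \ \theta(1-\alpha)>n\alpha .
\]
There is a market with bounded jumps and $\bar\Phi\equiv[0,1]$ that has no Nash equilibrium. It satisfies Assumption~\ref{ass}, and all of \cite[Assumption 2.3]{BS25} except finiteness of the signals. In case \textup{(b)}, its jumps co-move. In case \textup{(a)}, there is also a mean field game with three types that satisfies Assumption~\ref{ass:mf} and has no signal-driven equilibrium.
\end{theorem}

\begin{proof}
\emph{Step 1: the market.} Let $x_0=\sigma^0=1$ and $r=\kappa=\sigma=0$ for everyone. Three investors, indexed by $i\in\mathbb Z_3$, are active. The others have $\eta=\zeta=0$. Let $\tau$ be the doubling map on $(0,1]$, so that $\tau z=2z$ for $z\le\frac12$ and $\tau z=2z-1$ otherwise. Put $j(z)=2$ for $z\le\frac12$ and $j(z)=4$ otherwise.

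For a large number $M$, let $s=1/\log M$, and choose parameters as follows, where $j=1,\dots,5$:
\[
\begin{array}{llll}
\text{(a)}&\ell=M,&f=1/\log M,&p_j=j/6;\\[2pt]
\text{(b)}&\ell=-1+1/M,\quad&f=1-(\log M)/M,\quad&p_j=1-(6-j)/M.
\end{array}
\]
In this proof, $(a,g):=(\alpha,\gamma/n)$. Define $F(x):=f(1-fx)^{-a}$ and $w(x):=(1+\ell x)^g$ on $[0,1]$. Both functions are increasing, the latter because $\ell g>0$.

The mark space is $\mathbb Z_3\times(0,1]\times\{0,1\}$.
\begin{itemize}
\item The mark $(i,z,0)$ has intensity $s^{-1}F(p_1)w(p_{j(z)})\,dz$. Investor $i$ receives the signal $z$, and her stock jumps by $s$.
\item The mark $(i,z,1)$ has intensity $dz$. Investor $i$ receives the signal $z$, and her stock jumps by $-f$. Investor $i+1$ receives the signal $\tau z$, and her stock jumps by $\ell$.
\end{itemize}
Investors who are not mentioned have neither a signal nor a jump. Jumps take finitely many values, all above $-1$, and every non-zero signal is compatible with jumps of both signs. So the stated assumptions hold. In case (b), simultaneous jumps are both negative, so jumps co-move.

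\emph{Step 2: a necessary condition.} Fix a profile $\pi$, an active investor $i$ and $z\in(0,1]$. Write $x=\pi^i(z)$ and $x'=\pi^{i+1}(\tau z)$. Up to a positive factor, $G^i_\pi(z)$ equals $A_1-A_2+\operatorname{sign}(\ell)A_3$, where
\begin{gather*}
A_1=F(p_1)w(p_{j(z)})(1+sx)^{-a},\qquad A_2=F(x)w(x'),\\
A_3=|\ell|(1+\ell x)^{-a}\cdot\frac12\sum_{z':\,\tau z'=z}\big(1-f\pi^{i-1}(z')\big)^g .
\end{gather*}
Let $S^+$ and $S^-$ be the sums of those $A_k$ that enter with a plus and a minus sign, respectively. They are the contributions of upward and of downward jumps.

Put $c:=(7/6)^{|g|/2}>1$, and suppose that a Nash equilibrium exists. In Lemma~\ref{lem:foc}, we have $c^{-1/2}\le1+U_t\le c^{1/2}$ for $t$ near $T$. For $z\ne0$, adding the error \eqref{eq:eps} to $G$ multiplies the integrand by $1+U_t$. Freezing a typical $(\omega,t)$ with $t$ near $T$, we obtain a profile $\pi$ such that, for $i\in\mathbb Z_3$ and a.e.\ $z$,
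\begin{equation}\label{eq:robust}
S^+>cS^-\ \Longrightarrow\ x=1,\qquad\qquad S^->cS^+\ \Longrightarrow\ x=0 .
\end{equation}

For the mean field game in case (a), use the three active investors as equally likely types, and make all marks common. Carry out the construction with $(a,g):=(\alpha-\gamma/3,\gamma/3)$. The formulas for $A_1,A_2,A_3$ are then unchanged, and a signal-driven equilibrium satisfies \eqref{eq:robust}.

It remains to show that \eqref{eq:robust} is impossible for large $M$. We use only that $a,g>0$ and $a+g>1$ in case (a), and that $0<a<-g$ in case (b).

\emph{Step 3: each investor does the opposite of the next.} Let $M\to\infty$. For $j=1,\dots,4$, the ratio $w(p_{j+1})/w(p_j)$ tends to $(\frac{j+1}j)^g$ in case (a) and to $(\frac{7-j}{6-j})^{|g|}$ in case (b). So it eventually exceeds $c^2$.

Uniformly in $x\in[p_1,p_5]$ and in the peers' positions, we have
\[
A_1\sim F(p_1)w(p_{j(z)}),\qquad A_2\sim F(p_1)w(x'),\qquad A_3=o\big(F(p_1)w(p_1)\big).
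\]
Indeed, in case (a), $F(x)\sim1/\log M$, $w(p_1)\sim(M/6)^g$ and $A_3=O(M^{1-a})$. In case (b), $F(x)\sim(M/\log M)^a$, $w(p_1)\sim(M/6)^{|g|}$ and $A_3\le M^a(M/\log M)^{|g|}$.

Fix $M$ large. With the peers' positions held fixed, $S^+/S^-$ is decreasing in $x$. If $x'\le p_{j(z)-1}$, the estimates give $S^+>cS^-$ at $x=p_5$, and hence at every $x\le p_5$. If $x'\ge p_{j(z)+1}$, they give $S^->cS^+$ at $x=p_1$, and hence at every $x\ge p_1$. As $0<p_1<p_5<1$, condition \eqref{eq:robust} implies for a.e.\ $z$ that
\begin{equation}\label{eq:anti}
\pi^{i+1}(\tau z)\le p_{j(z)-1}\ \Longrightarrow\ \pi^i(z)>p_5,\qquad \pi^{i+1}(\tau z)\ge p_{j(z)+1}\ \Longrightarrow\ \pi^i(z)<p_1 .
\end{equation}

\emph{Step 4: the contradiction.} Let $O^i:=\{z\in(0,1]:p_1\le\pi^i(z)\le p_5\}$. We argue up to Lebesgue null sets, recalling that $\tau$ preserves Lebesgue measure. By \eqref{eq:anti}, $z\in O^i$ requires $\tau z\in O^{i+1}$.

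Every point has two preimages under $\tau$, one with $j=2$ and one with $j=4$. If $\pi^{i+1}\ge p_3$ at that point, the first preimage is not in $O^i$. If $\pi^{i+1}\le p_3$, the second is not. Therefore $|O^i|\le\frac12|O^{i+1}|$ for all $i\in\mathbb Z_3$, and all three sets are null.

Put $\chi^i=1$ on $\{\pi^i>p_5\}$ and $\chi^i=-1$ on $\{\pi^i<p_1\}$. Then \eqref{eq:anti} says that $\chi^i=-\chi^{i+1}\circ\tau$ a.e. It follows that $\chi^i=-\chi^i\circ\tau^3=\chi^i\circ\tau^6$. Since $\tau^6$ is ergodic, $\chi^i$ is a.e.\ constant. This contradicts $\chi^i=-\chi^i\circ\tau^3$.
\end{proof}

\textbf{How fine may the signals be?} In this market, a signal tells its recipient what her peers have observed, up to a few alternatives. Now add independent Gaussian noise of arbitrarily small variance to each non-zero signal. Proposition~\ref{prop:cc}(i) applies, and Theorem~\ref{thm:nash} restores an equilibrium. So signals may take a continuum of values and be very accurate. What can destroy equilibrium is exact knowledge about what others know.

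\medskip
\textbf{What remains open.} Conditions (C) and (M) are sufficient for existence; we do not claim that they are necessary. Our uniqueness results do not cover heterogeneous preferences or $\alpha<1$. In the mean field game, they concern signal-driven equilibria only.

\begin{thebibliography}{JLWZ26}

\bibitem[BH24]{BH24} D.~Becherer and S.~Hesse. Common noise by random measures: mean-field equilibria for competitive investment and hedging. Preprint, 2024.

\bibitem[BK22]{BK22} P.~Bank and L.~K\"orber. Merton's optimal investment problem with jump signals. \emph{SIAM J. Financial Math.} 13 (2022), 1302--1325.

\bibitem[BS25]{BS25} P.~Bank and G.~Sedrakjan. How much should we care about what others know? Jump signals in optimal investment under relative performance concerns. arXiv:2503.16039.

\bibitem[BWY21]{BWY21} L.~Bo, S.~Wang and X.~Yu. Mean field game of optimal relative investment with jump risk. arXiv:2108.00799.

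\bibitem[DFFN21]{DFFN21} J.~Dianetti, G.~Ferrari, M.~Fischer and M.~Nendel. Submodular mean field games: existence and approximation of solutions. \emph{Ann. Appl. Probab.} 31 (2021).

\bibitem[FZ23]{FZ23} G.~Fu and C.~Zhou. Mean field portfolio games. \emph{Finance Stoch.} 27 (2023).

\bibitem[GXZ17]{GXZ17} S.~Guo, H.~Xu and L.~Zhang. Continuous behavioural function equilibria and approximation schemes in Bayesian games with non-finite type and action spaces. arXiv:1710.04968.

\bibitem[Hel14]{Hel14} Z.~Hellman. A game with no Bayesian approximate equilibria. \emph{J. Econom. Theory} 153 (2014), 138--151.

\bibitem[JLWZ26]{JLWZ26} Y.~Jiang, F.~Li, Y.~Wei and Z.~Zheng. Mean field and $N$-agent games for optimal relative consumption-investment with jump risk and common noise. arXiv:2607.20845.

\bibitem[Lac16]{Lac16} D.~Lacker. A general characterization of the mean field limit for stochastic differential games. \emph{Probab. Theory Related Fields} 165 (2016).

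\bibitem[Lev13]{Lev13} Y.~Levy. A Cantor set of games with no shift-homogeneous equilibrium selection. \emph{Math. Oper. Res.} 38 (2013).

\bibitem[LHYZ24]{LHYZ24} L.~Lu, R.~Hu, X.~Yang and Y.~Zhu. Multi-agent relative investment games in a jump diffusion market with deep reinforcement learning algorithm. arXiv:2404.11967.

\bibitem[LZ19]{LZ19} D.~Lacker and T.~Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance} 29 (2019).

\bibitem[MW85]{MW85} P.~Milgrom and R.~Weber. Distributional strategies for games with incomplete information. \emph{Math. Oper. Res.} 10 (1985), 619--632.

\bibitem[Nut10]{Nut10} M.~Nutz. The opportunity process for optimal consumption and investment with power utility. \emph{Math. Financ. Econ.} 3 (2010).

\bibitem[Sim03]{Sim03} R.~S.~Simon. Games of incomplete information, ergodic theory, and the measurability of equilibria. \emph{Israel J. Math.} 138 (2003), 73--92.

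\bibitem[Top79]{Top79} D.~Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM J. Control Optim.} 17 (1979), 773--787.

\bibitem[Viv90]{Viv90} X.~Vives. Nash equilibrium with strategic complementarities. \emph{J. Math. Econom.} 19 (1990), 305--321.

\end{thebibliography}

\end{document}
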